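# Filling the missing cone: sharp uniqueness and stability for low-rank coherence retrieval in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A camera translated over a bounded range leaves an open cone of the ambiguity function unmeasured. We study when positivity and low rank recover this cone, for paraxial propagation in one transverse dimension with the intensity known throughout a slab. A mutual intensity of rank at most $r$ is determined among all positive trace-class operators if, in one interior plane, its power outside $[-\rho,\rho]$ is $o(\rho^{1-2r})$. This threshold is sharp for every $r$. In particular, a coherent beam and a two-mode mixture can have identical intensities throughout any prescribed bounded slab. Under a phase-space moment bound of order $M>2r-1$, we prove uniform Hölder stability on bounded windows, averaged over planes. The exponent is optimal up to an arbitrarily small loss and does not depend on the thickness of the slab. We deduce a convergence rate for trace regularization and the exact minimax exponent for bounded-rank states under deterministic noise.

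## 1. Introduction

*Coherence retrieval* seeks the mutual intensity of a partially coherent beam, or equivalently a density operator, from intensity measurements. In the simplest apparatus, a camera moves along the optical axis. Each position reveals the ambiguity function on one line through the origin [14], so a camera with finite travel misses an open cone.

Bao, Barbastathis, Ji, Shen and Zhang [2] identify finite travel as a source of ill-posedness and propose trace-regularized semidefinite least squares. Earlier, Tian, Lee, Oh and Barbastathis [13] observed that positive low-rank reconstructions appear to restore the missing cone. Neither work proves that the data determine the state, or bounds the reconstruction error.

The known uniqueness theory covers two extremes. For arbitrary states, the measured directions must be dense [9]. If the intensity decays exponentially, analytic continuation removes this obstruction. For coherent beams, following Jaming [8], Pineau, Ramos and Taylor [11] proved that any slab distinguishes two pure states in $L^2(\mathbb R)$, even in the presence of a potential. Fang and Hou [6] showed that finitely many planes do not. These pure-state results do not decide whether a coherent beam can be distinguished from a mixture, although a semidefinite program must make exactly that comparison.

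This paper treats every finite rank in one transverse dimension. Let $X$ have rank at most $r$, and let $T_X(\rho)$ be its power outside $[-\rho,\rho]$ in one interior plane. Our results are summarized below.

| Competing states | Uniqueness holds if | Critical Hölder exponent |
|---|---|---|
| all states | $\liminf\rho^{2r-1}T_X(\rho)=0$ | $1-\dfrac{4r-1}{2M+1}$, for $M>2r-1$ |
| rank at most $r$ | $\liminf\rho^{2r-2}T_X(\rho)=0$ | $1-\dfrac{4r-3}{2M+1}$, for $M>2r-2$ |

Both decay conditions are sharp, except that the second holds automatically when $r=1$. The last column assumes that both states have bounded phase-space moments of order $M$. It refers to the Frobenius error on a bounded window, averaged over planes. Every smaller exponent holds uniformly, and every larger exponent fails. We assume no eigenvalue gap and no lower bound on the intensity, and the stability estimate also allows approximately low rank.

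The restriction to one transverse dimension is essential, because in two dimensions distinct beams can have the same intensity everywhere [7, 11].

Several tools come from earlier work. Counting the negative eigenvalues of a difference of states is standard in quantum tomography [4, 5]. So is completing a positive low-rank matrix from a band around its diagonal [1]. Our stability proof uses the theory of functions with finitely many negative squares [10, 12], together with a rescaling argument in the spirit of Simon [15].

Section 2 sets up the model. Sections 3 and 4 state the uniqueness and stability results, and Section 5 concludes. The proofs are in the appendices.

## 2. The translation-only coherence retrieval model

Let $\mathcal S$ be the Hermitian trace-class operators on $L^2(\mathbb R)$, with nuclear norm $\|\cdot\|_*$. Its positive elements, called *states*, form the cone $\mathcal S_+$. We do not normalize the trace. We write $f\otimes f$ for the operator with kernel $f(x)\overline{f(y)}$.

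Put $p=-i\partial_x$, $U_z=e^{-izp^2/2}$ and $H_z=U_zHU_z^*$. For $H=\sum_j\mu_j\,g_j\otimes g_j\in\mathcal S$, define
$$
J_H(u,s)=\sum_j\mu_j\,g_j(u+\tfrac s2)\overline{g_j(u-\tfrac s2)},\qquad
\chi_H(k,s)=\int J_H(u,s)e^{-iku}\,du .
$$
Thus $J_H$ is the kernel of $H$ in center and difference coordinates, and $\chi_H$ is its ambiguity function. The map $s\mapsto J_H(\cdot,s)$ is continuous into $L^1$, with norm at most $\|H\|_*$. Hence $\chi_H$ is continuous and $|\chi_H|\le\|H\|_*$. For $X\in\mathcal S_+$,
$$
|J_X(u,s)|\le\tfrac12\big[J_X(u+\tfrac s2,0)+J_X(u-\tfrac s2,0)\big]. \tag{2.1}
$$

The measurement is the *focal stack*
$$
\mathscr A(H)(z,x)=J_{H_z}(x,0),\qquad |z|<1,\quad x\in\mathbb R .
$$
Propagation and a transverse dilation reduce every bounded open interval of distances to this one. A Fourier transform gives
$$
\chi_{H_z}(k,s)=\chi_H(k,s-zk),\qquad
\int\mathscr A(H)(z,x)e^{-ikx}dx=\chi_H(k,-zk). \tag{2.2}
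$$
Therefore $\mathscr A(H)=0$ if and only if $\chi_H$ vanishes on $\{|k|\ge|s|\}$.

For a state of unit trace, $\mathscr A(X)(z,\cdot)$ is the probability density of $x+zp$. The model therefore also describes homodyne tomography with phases restricted to an arc.

Given data $b$, the continuous form of the model in [2], with uniform noise weights, is
$$
\operatorname*{minimize}_{Y\in\mathcal S_+}\quad
\tfrac12\|\mathscr A(Y)-b\|_2^2+\mu\operatorname{tr}(RY). \tag{2.3}
$$
The data norm is that of $L^2((-1,1)\times\mathbb R)$. We take
$$
R=(x^2+p^2)^{M/2},\qquad M>0 .
$$
This choice penalizes both spatial spread and high spatial frequencies, the two priors used in [2].

## 3. Uniqueness analysis

### 3.1. Notation and definitions

For $X\in\mathcal S_+$, let
$$
T_X(\rho)=\int_{|x|>\rho}\mathscr A(X)(0,x)\,dx .
$$

**Definition 3.1.** Let $r\ge1$. A Hermitian matrix or an operator in $\mathcal S$ belongs to $\mathcal C_{2r}$ if it has at most $r$ negative eigenvalues. It belongs to $\mathcal C_{2r-1}$ if it also has at most $r$ positive eigenvalues.

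If $X,Y\in\mathcal S_+$ and $\operatorname{rank}X\le r$, then $Y-X\in\mathcal C_{2r}$. If also $\operatorname{rank}Y\le r$, then $Y-X\in\mathcal C_{2r-1}$.

### 3.2. The decay threshold

**Theorem 3.2.** Let $n\ge1$. Suppose that $X,Y\in\mathcal S_+$ are distinct, $\mathscr A(X)=\mathscr A(Y)$ and $Y-X\in\mathcal C_n$. Then there is $c>0$ such that
$$
T_X(\rho)\ge c\rho^{1-n}\qquad\text{for all large }\rho .
$$
Consequently, a state $X$ of rank at most $r$ is determined by its focal stack

1. among all states, if $\liminf_{\rho\to\infty}\rho^{2r-1}T_X(\rho)=0$;
2. among states of rank at most $r$, if $\liminf_{\rho\to\infty}\rho^{2r-2}T_X(\rho)=0$.

*Proof.* See Appendix A.

After restricting to a smaller slab, any interior plane can serve as $z=0$. For $r=1$, the second statement is the zero-potential case of [11, Theorem A].

To show sharpness, fix $n\ge1$ and let $w$ be the parabolic cylinder function defined by
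$$
w''+qw=0,\qquad q(x)=1+\frac{x^2}{4n^2},\qquad w(0)=1,\quad w'(0)=i .
$$
Put $f_j=w^{n-j}\overline w^{\,j}$ for $0\le j\le n$. For $n\ge2$, define
$$
X_n=\sum_{j\text{ odd}}\binom nj f_j\otimes f_j,\qquad
Y_n=\sum_{j\text{ even}}\binom nj f_j\otimes f_j . \tag{3.1}
$$

**Theorem 3.3.** For $n\ge2$, the operators $X_n$ and $Y_n$ are distinct states of ranks $\lceil n/2\rceil$ and $\lfloor n/2\rfloor+1$. They satisfy
$$
\mathscr A(X_n)=\mathscr A(Y_n),\qquad \mathscr A(X_n)(0,x)\asymp(1+|x|)^{-n}.
$$
In particular, $T_{X_n}(\rho)\asymp\rho^{1-n}$ for $\rho\ge1$.

*Proof.* See Appendix B.

**Remark 3.1.** For $n=2$, the coherent field $\sqrt2\,|w|^2$ has the same focal stack as the incoherent sum of $w^2$ and $\overline w^{\,2}$:
$$
2\big|U_z(|w|^2)\big|^2=|U_z(w^2)|^2+|U_z(\overline w^{\,2})|^2,\qquad |z|<1 .
$$
By rescaling, no bounded slab decides for all beams whether they are coherent.

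### 3.3. The structure of finite-rank ambiguities

Special functions necessarily occur in such examples.

**Proposition 3.4.** Let $H\in\mathcal S$ have finite rank $d\ge1$, and suppose $\mathscr A(H)=0$. Then $d\ge3$. Moreover, every $f\in\operatorname{Ran}H$ is entire and solves one common equation
$$
\sum_{j=0}^dP_j(x)f^{(d-j)}(x)=0,
$$
where the $P_j$ are polynomials, $P_0\ne0$ and $\deg P_j\le d(d-3)+j$.

Consequently, suppose the range of a finite-rank state contains no nonzero entire solution of a nontrivial homogeneous linear differential equation with polynomial coefficients. Then its focal stack determines it among all finite-rank states, with no decay assumption.

*Proof.* See Appendix C.

## 4. Stability and convergence analysis

### 4.1. Notation and definitions

Let $\mathcal E=\{X\in\mathcal S_+:\operatorname{tr}(RX)\le1\}$. For $S>0$, we measure errors by
$$
\|H\|_S^2=\int_{-1/2}^{1/2}\iint_{[-S,S]^2}|H_z(x,y)|^2\,dx\,dy\,dz .
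$$
For $M>n-1$, put
$$
\theta_n=\frac{M+1-n}{M+1/2}.
$$

### 4.2. Stability

**Theorem 4.1.** Let $n\ge1$, $M>n-1$, $S>0$ and $0<\gamma<M+1-n$. There is $C=C(n,M,S,\gamma)$ with the following property. Suppose that $X,Y\in\mathcal E$ and $N\in\mathcal S$ satisfy
$$
\|\mathscr A(Y-X)\|_2\le\delta,\qquad Y-X+N\in\mathcal C_n,\qquad\|N\|_*\le\varepsilon .
$$
Then
$$
\|Y-X\|_S\le C\big(\delta^{2/(2M+1)}+\varepsilon^{1/M}\big)^{M+1-n-\gamma}.
$$

*Proof.* See Appendix D.

For $\varepsilon=0$, this gives every Hölder exponent below $\theta_n$. No exponent above $\theta_n$ is possible.

**Theorem 4.2.** Let $n\ge1$, $M>n-1$ and $S>0$. There is $c>0$ such that, for every sufficiently small $\delta>0$, some $X,Y\in\mathcal E$ of ranks $\lceil n/2\rceil$ and $\lfloor n/2\rfloor+1$ satisfy
$$
\|\mathscr A(Y-X)\|_2\le\delta,\qquad \|Y-X\|_S\ge c\,\delta^{\theta_n}.
$$

*Proof.* See Appendix E.

**Remark 4.1.** Moment bounds alone do not suffice. Take a nonzero $\chi\in C_c^\infty(\{|k|<|s|\})$ with $\chi(-k,-s)=\overline{\chi(k,s)}$. The corresponding operator has a rapidly decreasing Hermite matrix. Its positive and negative parts have all moments finite and have the same focal stack.

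The window cannot be removed either. For a Gaussian $\varphi$, the coherent fields $\varphi\pm D^{-M/2}\varphi(\cdot-D)$ have bounded moments of order $M$. As $D\to\infty$, their global Frobenius distance is of order $D^{-M/2}$, while their data differ by $O(e^{-cD^2})$.

### 4.3. Convergence of trace regularization

**Corollary 4.3.** Let $X\in\mathcal E$ and $\|b-\mathscr A(X)\|_2\le\delta$, with $\delta>0$. Then (2.3), with $\mu=\delta^2$, has a minimizer. Every minimizer $\widehat X$ has the following properties.

1. If $M\ge2r-1$ and $\operatorname{rank}X\le r$, then $\|\widehat X-X\|_*\to0$ as $\delta\to0$, uniformly in $X$ and $b$.
2. If $M>2r-1$, $0<\gamma<M+1-2r$, and $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $X$, then
$$
\|\widehat X-X\|_S\le C(r,M,S,\gamma)\Big[\delta^{2/(2M+1)}+\Big(\sum_{j>r}\lambda_j\Big)^{1/M}\Big]^{M+1-2r-\gamma}.
$$

*Proof.* Since $R$ has compact inverse, the sublevel sets of $\operatorname{tr}(R\,\cdot)$ in $\mathcal S_+$ are compact in nuclear norm. The map $\mathscr A$ is continuous into $L^1$, so the objective is lower semicontinuous by Fatou's lemma. A minimizer therefore exists. Comparison with $X$ gives
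$$
\operatorname{tr}(R\widehat X)\le\tfrac32,\qquad\|\mathscr A(\widehat X-X)\|_2\le3\delta .
$$
For the second statement, apply Theorem 4.1 with $n=2r$ to $\frac23X$ and $\frac23\widehat X$. Take $N$ to be the spectral tail of $\frac23X$ after its first $r$ modes.

If the first statement failed, compactness would give distinct states with equal focal stacks, one of them in $\mathcal E$ and of rank at most $r$. Its intensity has a finite moment of order $2r-1$, by (D.1) below. Its tail is then $o(\rho^{1-2r})$, contradicting Theorem 3.2. ∎

The estimator in Corollary 4.3 does not use $r$. When $r$ is known, the best possible exponent is as follows.

**Corollary 4.4.** Let $M>2r-2$ and $S>0$. As $\delta\to0$,
$$
\inf_\Phi\ \sup_{\substack{X\in\mathcal E,\ \operatorname{rank}X\le r\\ \|b-\mathscr A(X)\|_2\le\delta}}\|\Phi(b)-X\|_S=\delta^{\theta_{2r-1}+o(1)},
$$
where the infimum is over all reconstruction maps.

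*Proof.* For the upper bound, choose any state in $\mathcal E$ of rank at most $r$ that fits $b$ within $\delta$, and apply Theorem 4.1 with $n=2r-1$. For the lower bound, the two states in Theorem 4.2 admit the same data $b$. ∎

## 5. Conclusion

In one transverse dimension, positivity and rank $r$ fill the missing cone once the power in the tails is $o(\rho^{1-2r})$, and they can fail at that threshold. With moments of order greater than $2r-1$, trace regularization recovers the mutual intensity on bounded windows at a Hölder rate.

Our constants come from a compactness argument and are not explicit. We have not determined whether the loss $\gamma$ can be removed. The exponent $\theta_{2r}$ is optimal for the stability inequality against all states, but whether the particular estimator (2.3) attains the larger minimax exponent $\theta_{2r-1}$ remains open.

## Appendix A. Proof of Theorem 3.2

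Let $\mathcal P$ be the space of finite linear combinations of Hermite functions.

**Lemma A.1.** Suppose $H\in\mathcal S$ and $\mathscr A(H)=0$. Then $H$ has a continuous kernel, and
$$
\sup_u|J_H(u,s)|\le\frac{|s|}{\pi}\|J_H(\cdot,s)\|_1 . \tag{A.1}
$$
Moreover, $H\varphi$ is entire for every $\varphi\in\mathcal P$.

*Proof.* By (2.2),
$$
J_H(u,s)=\frac1{2\pi}\int_{|k|\le|s|}\chi_H(k,s)e^{iku}\,dk .
$$
This proves continuity and (A.1). It also extends $J_H$ to an entire function of $u$, bounded by $\|H\|_*|s|e^{|s||\operatorname{Im}u|}$. By the Gaussian decay of $\varphi$, the integral
$$
H\varphi(x)=\int J_H(x-\tfrac s2,s)\varphi(x-s)\,ds
$$
converges locally uniformly for complex $x$. ∎

Now put $H=Y-X$, and let $\Delta(h)=\sup_{|x-y|\le h}|H(x,y)|$, which is finite by (A.1).

**Upper bound.** Let $\rho\ge1$, $h=1/(2\rho)$ and $|s|\le h$. Split the integral in (A.1) at $|u|=1/h$. By (2.1), the outer part is at most $T_X(\rho)+T_Y(\rho)=2T_X(\rho)$. Thus
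$$
\Delta(h)\le\frac2\pi\Delta(h)+\frac{2h}\pi T_X(\rho),
$$
and so
$$
\Delta\big(1/(2\rho)\big)\le\frac{T_X(\rho)}{(\pi-2)\rho}.
$$
It remains to prove $\Delta(h)\ge ch^n$ for small $h$.

**Case I: $n=2r$.** Since $H\ne0$ and $\operatorname{tr}H=0$, the operator $H$ has a positive eigenvalue and exactly $\kappa$ negative ones, with $1\le\kappa\le r$. By density, choose $\varphi_0,\dots,\varphi_\kappa\in\mathcal P$ such that
$$
(\langle H\varphi_i,\varphi_j\rangle)_{i,j}=\operatorname{diag}(1,-1,\dots,-1).
$$
The functions $g_i=H\varphi_i$ are entire and linearly independent.

The form $\langle H\cdot,\cdot\rangle$ is nonnegative on the vectors that are $H$-orthogonal to all the $\varphi_i$. Otherwise it would have $\kappa+1$ negative directions. Decomposing $v\in L^2$ accordingly gives
$$
\langle Hv,v\rangle\ge|\langle v,g_0\rangle|^2-\sum_{i=1}^\kappa|\langle v,g_i\rangle|^2 . \tag{A.2}
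$$
By continuity, this extends to finite combinations of point masses.

Linearly independent entire functions have a Wronskian that is not identically zero. Choose $x_0\in\mathbb R$ where the Wronskian of $g_0,\dots,g_\kappa$ is nonzero, and put $x_j=x_0+jh/\kappa$ for $0\le j\le\kappa$. As $h\to0$, the matrix of divided differences of the $g_i$, of orders $0,\dots,\kappa$, tends to an invertible matrix. Hence there are coefficients $c_j$ with
$$
\sum_jc_jg_i(x_j)=\begin{cases}1,&i=0,\\0,&i\ge1,\end{cases}
\qquad\sum_j|c_j|\le Ch^{-\kappa}.
$$
Apply (A.2) to the masses $\overline{c_j}$ at the points $x_j$. This gives $1\le Ch^{-2\kappa}\Delta(h)$, so $\Delta(h)\ge ch^{2r}$.

**Case II: $n=2r-1$.** Write $H=\sum_{i=1}^d\mu_i\,g_i\otimes g_i$, where $d=\operatorname{rank}H\le2r$. The range is finite-dimensional, so it equals $H\mathcal P$, and the $g_i$ are entire. Choose $x_0$ where their Wronskian is nonzero. Then
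$$
H(x,x_0)=\sum_i\mu_i\overline{g_i(x_0)}\,g_i(x)
$$
is a nontrivial combination of the $g_i$. It vanishes at $x_0$ to order at most $d-1\le n$. Hence $\Delta(h)\ge ch^n$. ∎

## Appendix B. Proof of Theorem 3.3

Write $w=y_1+iy_2$, with $y_1,y_2$ real on $\mathbb R$, and put
$$
K(x,y)=y_2(x)y_1(y)-y_1(x)y_2(y).
$$
This is an entire function on $\mathbb C^2$. It solves the differential equation for $w$ in the variable $x$, with $K(y,y)=0$ and $\partial_xK(y,y)=1$.

**Lemma B.1.** Let $n\ge1$. On the real line,
$$
|w(x)|\asymp(1+|x|)^{-1/2},\qquad |w^{(j)}(x)|\le C_j(1+|x|)^{j-1/2},
$$
and $|K(x,y)|\le C|x-y|$ when $|x-y|\le1$. For real $s$, the function $u\mapsto K(u+s/2,u-s/2)$ has exponential type at most $|s|/(2n)$.

*Proof.* We use the Liouville–Green substitution. For a real solution $y$, put $a=q^{-1/4}$, $dt=q^{1/2}dx$ and $y=av(t)$. Then
$$
\ddot v+(1+q^{-3/4}a'')v=0 .
$$
The quantity $E=v^2+\dot v^2$ satisfies $|dE/dx|\le|aa''|E$. Since $aa''$ is integrable, $E$ is bounded. Thus $|w|\le Cq^{-1/4}$ and $|w'|\le Cq^{1/4}$.

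The identity $1=y_1y_2'-y_2y_1'\le|w||w'|$ gives the lower bound on $|w|$. Differentiating the equation gives the higher derivative bounds. The bound on $K$ follows from $|\partial_xK(x,y)|\le|w'(x)||w(y)|$.

Finally, let $u\in\mathbb C$. On the segment from $u-s/2$ to $u+s/2$, we have $|q|\le\Omega^2$, where $\Omega=1+(|u|+|s|/2)/(2n)$. Picard iteration along this segment gives
$$
|K(u+\tfrac s2,u-\tfrac s2)|\le\Omega^{-1}\sinh(\Omega|s|),
$$
which proves the last statement. ∎

For real $x,y$, the binomial theorem gives
$$
\sum_{j=0}^n(-1)^j\binom njf_j(x)\overline{f_j(y)}
=\big(w(x)\overline{w(y)}-\overline{w(x)}w(y)\big)^n=(2iK(x,y))^n. \tag{B.1}
$$
The continuous function $\overline w/w$ is nonconstant, so it takes infinitely many values. Its powers are therefore linearly independent, and so are the $f_j$.

For $n\ge2$, Lemma B.1 shows that $f_j\in L^2$. This proves the assertions about ranks and distinctness. The intensity of $X_n$ at $z=0$ is $2^{n-1}|w|^{2n}\asymp(1+|x|)^{-n}$.

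By (B.1), the function $J_{Y_n-X_n}(\cdot,s)$ is bounded and integrable on $\mathbb R$, and it has exponential type at most $|s|/2$. By the Paley–Wiener theorem [3], its Fourier transform vanishes for $|k|\ge|s|/2$. Now (2.2) gives $\mathscr A(Y_n-X_n)=0$. ∎

## Appendix C. Proof of Proposition 3.4

Write $H=\sum_{i=1}^d\mu_i\,g_i\otimes g_i$. As in Appendix A, the $g_i$ are entire.

Since $J_H(\cdot,s)\to J_H(\cdot,0)=0$ in $L^1$, estimate (A.1) gives $\sup_u|J_H(u,s)|=o(|s|)$. Bernstein's inequality [3] states that $\|f'\|_\infty\le\Omega\|f\|_\infty$ when $f$ has spectrum in $[-\Omega,\Omega]$. It follows that
$$
\sup_u|\partial_u^jJ_H(u,s)|=o(|s|^{j+1}).
$$
Therefore $\partial_u^j\partial_s^lJ_H(u,0)=0$ whenever $l\le j+1$.

Since $\partial_x=\frac12\partial_u+\partial_s$ and $\partial_y=\frac12\partial_u-\partial_s$, each function
$$
G_{ab}(x)=(\partial_x^a\partial_y^bH)(x,x)=\sum_i\mu_i\,g_i^{(a)}(x)\overline{g_i^{(b)}(x)}
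$$
is a polynomial of degree at most $a+b-2$. A negative bound means that it is zero.

If $W$ is the Wronskian of the $g_i$, then
$$
\det(G_{ab})_{0\le a,b<d}=\mu_1\cdots\mu_d\,|W|^2 .
$$
This is a nonzero polynomial of degree at most $d(d-3)$. Thus $d\ge3$.

For $f\in\operatorname{Ran}H$, consider the $d+1$ columns $(G_{ab})_{a=0}^d$, for $0\le b<d$, and $(f^{(a)})_{a=0}^d$. At each point they lie in the span of the $d$ vectors $(g_i^{(a)})_{a=0}^d$, so their determinant vanishes. Expanding along the last column gives the differential equation and its degree bounds.

Finally, suppose $H=Y-X$ for finite-rank states $X,Y$. If $\operatorname{Ran}X\cap\operatorname{Ran}H=\{0\}$, there is $v\perp\operatorname{Ran}X$ whose projection on $\operatorname{Ran}H$ is an eigenvector with negative eigenvalue. Then $\langle Yv,v\rangle=\langle Hv,v\rangle<0$, which is impossible. Hence $\operatorname{Ran}X$ contains a nonzero entire solution of the equation. ∎

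## Appendix D. Proof of Theorem 4.1

Put $r=\lceil n/2\rceil$, and let $\mathbb D$ be the group of dyadic rationals. A function $\psi$ is *Hermitian* if $\psi(-a)=\overline{\psi(a)}$. Distances between finite matrices are measured by the largest entrywise difference.

### D.1. A rigidity lemma

We use two classical results.

- **Representation [12].** Let $\psi$ be a Hermitian function on an abelian group. Suppose the largest number of negative eigenvalues of the finite matrices $(\psi(a-a'))$ is $\kappa<\infty$. Then $\psi(a)=[V_ae,e]$ for a unitary representation $V$ on a Pontryagin space of negative index $\kappa$, in which the vectors $V_ae$ span a dense subspace.
- **Naimark's theorem [10].** Commuting unitary operators on such a space have a common invariant nonpositive subspace of dimension $\kappa$.

**Lemma D.1.** Let $\Gamma:\mathbb D\to[0,\infty)$ satisfy
$$
\Gamma_m:=\max_{j\in\mathbb Z,\ |j|\le r}\Gamma(j2^{-m})=o(2^{-mn})\qquad(m\to\infty).
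$$
There are a finite set $F\subset\mathbb D$ containing $0$ and $1$, and a number $\eta>0$, with the following property. If $\psi$ is Hermitian on $F-F$, $|\psi|\le\Gamma$ and $|\psi(1)|=1$, then $(\psi(a-a'))_{a,a'\in F}$ has distance at least $\eta$ from $\mathcal C_n$.

*Proof.* Suppose not. Exhaust $\mathbb D$ by finite sets, let $\eta\to0$, and take a pointwise convergent subsequence. The class $\mathcal C_n$ is closed and is inherited by principal submatrices. We obtain a Hermitian $\psi$ on $\mathbb D$, with $|\psi|\le\Gamma$ and $|\psi(1)|=1$, all of whose finite matrices lie in $\mathcal C_n$. Represent it as $\psi(a)=[V_ae,e]$.

Fix $m$. Put $V=V_{2^{-m}}$ and $t_j=\psi(j2^{-m})$, and let $(\mathsf Tt)_j=t_{j+1}$. Constants below are independent of $m$. We claim that there are $\zeta_1,\dots,\zeta_{2r}$ with $|\zeta_i|^{2^m}\le C$ such that
$$
\Big\|\prod_{i=1}^{2r}(\mathsf T-\zeta_i)t\Big\|_\infty\le
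\begin{cases}0,&n=2r-1,\\ C\Gamma_m,&n=2r.\end{cases} \tag{$*$}
$$
It suffices to find at most $2r$ factors, since further factors $\mathsf T-1$ preserve the bound.

If $n=2r-1$, all Gram matrices have rank at most $2r$, so the representation space has dimension at most $2r$. Use the characteristic polynomial of $V$. The $2^m$th powers of its roots are eigenvalues of the fixed operator $V_1$.

If $n=2r$, let $L$ be the subspace given by Naimark's theorem, of dimension $\kappa\le r$. It is maximal nonpositive, so its orthogonal companion $L^{[\perp]}$ is nonnegative. Let $\zeta_1,\dots,\zeta_\kappa$ be the eigenvalues of $V|_L$. Since $V_1|_L$ is fixed and invertible, $C^{-1}\le|\zeta_i|^{2^m}\le C$. Put
$$
e'=\prod_{i=1}^\kappa(V^{-1}-\overline{\zeta_i})e .
$$
For $y\in L$, the Cayley–Hamilton theorem gives
$$
[V^je',y]=\Big[V^je,\prod_i(V-\zeta_i)y\Big]=0 .
$$
The Cauchy–Schwarz inequality on $L^{[\perp]}$ now yields
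$$
|[V^je',e']|\le[e',e']\le C\Gamma_m ,
$$
because $[e',e']$ involves only $t_{-\kappa},\dots,t_\kappa$. On the other hand,
$$
[V^je',e']=\prod_i(-\overline{\zeta_i})\cdot
\Big(\prod_i(\mathsf T-\zeta_i)(\mathsf T-1/\overline{\zeta_i})\,t\Big)_{j-\kappa}.
$$
This proves $(*)$.

Set $t^{(0)}=t$ and $t^{(i)}=(\mathsf T-\zeta_i)t^{(i-1)}$. Then $|t^{(i)}_{-r}|\le C\Gamma_m$ for $i\le2r$. Solving each first-order recurrence on $-r\le j\le2^m$ gives, on that range,
$$
\max|t^{(i-1)}|\le C\Gamma_m+C2^m\max|t^{(i)}| .
$$
Together with $(*)$, this implies
$$
1=|t_{2^m}|\le C2^{mn}\Gamma_m\longrightarrow0,
$$
a contradiction. ∎

### D.2. Splitting the kernel

Put $H=Y-X$. Since $R\ge I$, we have $\|H\|_*\le2$. Let $h>0$ satisfy
$$
\delta\le h^{M+1/2},\qquad\varepsilon\le h^M .
$$
It suffices to prove $\|H\|_S\le Ch^{M+1-n-\gamma}$ for every such $h$. Since $\|H\|_S\le2$, we may assume that $h$ is smaller than a constant depending only on $n,M,S,\gamma$.

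For $|z|\le1$, we have the form inequality $|x+zp|^M\le CR$. For even integers $M$, this follows by expanding in creation and annihilation operators. The Löwner–Heinz inequality then gives it for all $M>0$. Hence
$$
\int|x|^M\mathscr A(X)(z,x)\,dx\le C\qquad(X\in\mathcal E). \tag{D.1}
$$

For $|z|\le1/2$, write
$$
J_{H_z}(\cdot,s)=B_z(\cdot,s)+E_z(\cdot,s),
$$
where $B_z(\cdot,s)$ is the Fourier projection onto $|k|\le2|s|$. Then $B_z(u,-s)=\overline{B_z(u,s)}$ and $B_z(u,0)=0$. Define
$$
m_z(s)=\|B_z(\cdot,s)\|_\infty,\qquad e_z(s)=\|E_z(\cdot,s)\|_2,\qquad
m(s)^2=\int_{-1/2}^{1/2}m_z(s)^2dz .
$$
Fourier inversion gives
$$
m_z(s)\le\frac{2|s|}\pi\|J_{H_z}(\cdot,s)\|_1\le2|s| . \tag{D.2}
$$
If $|k|>2|s|$ and $|z|\le1/2$, then $z'=z-s/k$ lies in $(-1,1)$. Using (2.2), this substitution and Plancherel's theorem, we obtain
$$
\int_{-1/2}^{1/2}e_z(s)^2dz\le\delta^2\le h^{2M+1}\qquad\text{for every }s. \tag{D.3}
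$$

For $0<s\le1/4$, split the integral in (D.2) at $|u|=1/(4s)$. By (2.1) and (D.1),
$$
m_z(s)\le\frac1\pi m_z(s)+Cs^{1/2}e_z(s)+Cs^{M+1}.
$$
Therefore
$$
m(s)\le C\big(s^{1/2}h^{M+1/2}+s^{M+1}\big)\qquad(0<s\le1/4). \tag{D.4}
$$
This controls the kernel in a band of width comparable to $h$. We use the eigenvalue condition to widen the band.

### D.3. Selecting a scale and a plane

Put $\alpha=n+\gamma/2$ and $\beta=\gamma/(2\sqrt{2S})$, and define
$$
\Theta(s)=h^{M+1}(s/h)^\alpha h^{-\beta\sqrt s},\qquad
Q=\sup_{s\ge h}\frac{m(s)}{\Theta(s)} .
$$
The number $Q$ is finite by (D.2). **We will prove that $Q\le C$.**

This implies the theorem. Together with (D.4), it gives $m(s)\le Ch^{M+1-n-\gamma}$ for $|s|\le2S$, and
$$
\|H\|_S^2\le\int_{-2S}^{2S}\big(4S\,m(s)^2+2\delta^2\big)ds\le Ch^{2(M+1-n-\gamma)} .
$$

Assume $Q\ge1$, and choose $\sigma\ge h$ with $m(\sigma)\ge Q\Theta(\sigma)/2$. Put
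$$
\sigma_1=\max\{1,((M+1)/\beta)^2\},\qquad \ell=\beta\sqrt\sigma\log(1/h).
$$
If $\sigma\ge\sigma_1$, then $\Theta(\sigma)\ge\sigma$, and (D.2) gives $Q\le4$. We may therefore assume $\sigma\le\sigma_1$.

Fix positive weights $\omega(a)$ on $\mathbb D$, depending only on $r$, such that $\sum_a\omega(a)\le1$ and
$$
\omega(j2^{-i})\ge c\,i^{-2}\qquad(|j|\le r,\ i\ge1).
$$
By (D.3) and the definition of $Q$, the function
$$
z\longmapsto1+\sum_{\sigma|a|\ge h}\omega(a)\frac{m_z(\sigma a)^2}{Q^2\Theta(\sigma|a|)^2}
+\sum_a\omega(a)\frac{e_z(\sigma a)^2}{h^{2M+1}}
$$
has integral at most $3$ over $[-1/2,1/2]$. The function $16m_z(\sigma)^2/(Q\Theta(\sigma))^2$ has integral at least $4$. Fix $z$ where the first function is at most the second, and put $m_*=m_z(\sigma)$.

Then $Q\Theta(\sigma)\le4m_*$, and
$$
\frac{m_z(\sigma a)}{m_*}\le4\omega(a)^{-1/2}|a|^\alpha e^{\ell(\sqrt{|a|}-1)}\qquad(\sigma|a|\ge h). \tag{D.5}
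$$
Since $\alpha>1$ and $\sigma\ge h$, both $\sigma^{1/2}h^{M+1/2}$ and $\sigma h^M$ are at most $\Theta(\sigma)e^{-\ell}$. Hence, for every $a\in\mathbb D$,
$$
\frac{\sigma^{1/2}e_z(\sigma a)}{m_*}\le\frac{4\omega(a)^{-1/2}e^{-\ell}}Q,\qquad
\frac{\sigma\varepsilon}{m_*}\le\frac{4e^{-\ell}}Q . \tag{D.6}
$$

The function $B_z(\cdot,\sigma)$ is continuous and tends to zero at infinity. Choose $u_0$ where its modulus equals $m_*$, and set
$$
\psi(a)=B_z(u_0,\sigma a)/m_* .
$$
Then $\psi$ is Hermitian, $\psi(0)=0$ and $|\psi(1)|=1$.

**Lemma D.2.** For every finite $F\subset\mathbb D$ and every $t>0$, there is $u\in[u_0,u_0+t/\sigma]$ such that the Hermitian matrix
$$
G_{aa'}=m_*^{-1}B_z\big(u+\tfrac\sigma2(a+a'),\,\sigma(a-a')\big),\qquad a,a'\in F,
$$
satisfies
$$
\operatorname{dist}(G,\mathcal C_n)\le C_{F,t}\,e^{-\ell}/Q, \tag{D.7}
$$
$$
|G_{aa'}-\psi(a-a')|\le|a-a'|\big(2t+\sigma^2|a+a'|\big)\frac{m_z(\sigma(a-a'))}{m_*}. \tag{D.8}
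$$

*Proof.* For almost every $u$, the spectral expansion of $(H+N)_z$ converges absolutely at all pairs of points $u+\sigma a$, $a\in F$. The sampled matrix is a difference of two positive matrices. The subtracted one has rank at most $r$, and so does the other when $n$ is odd. Thus the sampled matrix belongs to $\mathcal C_n$.

Each of its entries differs from that of $m_*G$ by a value of $E_z$ and a value of $J_{N_z}$. The average modulus of this difference over $u\in[u_0,u_0+t/\sigma]$ is at most
$$
(\sigma/t)^{1/2}e_z(\sigma(a-a'))+(\sigma/t)\varepsilon .
$$
Sum over $a,a'$ and use (D.6) to find $u$ satisfying (D.7). Estimate (D.8) follows from Bernstein's inequality $\|\partial_uB_z(\cdot,s)\|_\infty\le2|s|m_z(s)$. ∎

### D.4. Bounding $\ell$

We show that $\ell\le\Lambda$ for a constant $\Lambda$. Suppose $\ell\ge1$. Fix a positive $\tau\in\mathbb D$ with $r\tau\sigma_1^2\le1/16$. Apply Lemma D.2 with $t=1/8$ to the $2r+2$ points
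$$
a_j^\pm=\pm\tfrac12+j\tau,\qquad0\le j\le r .
$$
Since $\sigma\ge(\beta\log(1/h))^{-2}$, we have $\sigma\tau\ge h$ for small $h$. Thus (D.5) applies to all nonzero differences of these points. The entries of $G$ satisfy three estimates.

- By (D.8), $|G_{a_j^+a_j^-}|\ge1/2$.
- For $j\ne j'$, estimate (D.5) and the inequality $\sqrt{1+v}\le1+v/2-v^2/24$, valid for $|v|\le1$, give
$$
|G_{a_j^+a_{j'}^-}|\le C\exp\big(\ell(j-j')\tau/2-\ell\tau^2/24\big).
$$
- Entries whose two indices have the same superscript are at most $Ce^{-3\ell/4}$ in modulus, because $r\tau\le1/16$. The diagonal entries vanish.

Multiply row and column $a_j^\pm$ by $e^{\mp\ell j\tau/2}$. This congruence preserves $\mathcal C_n$ and cancels the factor $e^{\ell(j-j')\tau/2}$. It enlarges no entry by more than $e^{\ell/16}$.

By (D.7) and $Q\ge1$, some matrix in $\mathcal C_n$ therefore lies within distance $C(e^{-\ell\tau^2/24}+e^{-\ell/2})$ of
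$$
\begin{pmatrix}0&D\\D^*&0\end{pmatrix},
$$
where $D$ is diagonal of size $r+1$ and $|D_{jj}|\ge1/2$. This block matrix has $r+1$ eigenvalues at most $-1/2$. By Weyl's inequality, its distance from $\mathcal C_n$ is at least $1/(4r+4)$. Hence $\ell\le\Lambda$, where $\Lambda\ge1$ depends only on $n,M,S,\gamma$.

### D.5. Bounding $Q$

Define
$$
\Gamma(a)=4\omega(a)^{-1/2}|a|^\alpha e^{\Lambda\sqrt{|a|}} .
$$
Then $\Gamma_i=O(i2^{-i\alpha})=o(2^{-in})$. Let $F$ and $\eta$ be given by Lemma D.1, and let $1/A$ be the smallest gap in $F$.

If $\sigma\le Ah$, then for small $h$, estimate (D.4) gives $m(\sigma)\le C_Ah^{M+1}\le C_A\Theta(\sigma)$. Hence $Q\le2C_A$.

If $\sigma>Ah$, then (D.5) gives $|\psi|\le\Gamma$ on $F-F$. Lemmas D.1 and D.2 yield, for every $t>0$,
$$
\eta\le C_F(t+\sigma^2)+C_{F,t}/Q .
$$
Fix $t$ with $C_Ft\le\eta/4$. Since $\ell\le\Lambda$, we have $\sigma\le(\Lambda/(\beta\log(1/h)))^2$, so $C_F\sigma^2\le\eta/4$ for small $h$. It follows that $Q\le2C_{F,t}/\eta$.

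All constants depend only on $n,M,S,\gamma$, which completes the proof. ∎

## Appendix E. Proof of Theorem 4.2

Choose a real Schwartz function $\xi$ with $\xi(0)=1$ and Fourier support in $[-1/4,1/4]$. For $\rho\ge1$, put $\xi_\rho(x)=\xi(x/\rho)$. Define $X^\rho$ and $Y^\rho$ by (3.1), with $f_j$ replaced by $\xi_\rho f_j$. These are states of the required ranks for every $n\ge1$. Put $H^\rho=Y^\rho-X^\rho$.

**Data.** By (B.1),
$$
J_{H^\rho}(u,s)=\xi_\rho(u+\tfrac s2)\,\xi_\rho(u-\tfrac s2)\,\big(2iK(u+\tfrac s2,u-\tfrac s2)\big)^n .
$$
By Lemma B.1 and the Paley–Wiener theorem, its spectrum in $u$ lies in $|k|\le|s|/2+1/(2\rho)$. In the measured cone $|s|\le|k|$, this forces $|s|\le|k|\le1/\rho$. There Lemma B.1 gives
$$
|\chi_{H^\rho}(k,s)|\le C\|\xi_\rho\|_2^2\,|s|^n\le C\rho^{1-n}.
$$
By (2.2) and Plancherel's theorem,
$$
\|\mathscr A(H^\rho)\|_2\le C\rho^{1/2-n}. \tag{E.1}
$$

**Moments.** Use a smooth dyadic partition of unity to write $\xi_\rho f_j=\sum_{l\ge0}g_l$, where $g_l$ is supported on $1+|x|\asymp2^l$. For all integers $\nu,P\ge0$, Lemma B.1 gives
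$$
\|(x^2+p^2)^\nu g_l\|_2\le C_{\nu,P}\,2^{l(2\nu+(1-n)/2)}(1+2^l/\rho)^{-P}.
$$
Hölder's inequality in the Hermite basis extends this to all real $\nu\ge0$. Take $\nu=M/4$ and $P$ large, and sum over $l$. Since $M+1-n>0$, we obtain
$$
\operatorname{tr}(RX^\rho)+\operatorname{tr}(RY^\rho)\le C\rho^{M+1-n}. \tag{E.2}
$$

**Separation.** The Hermitian kernel (B.1) is analytic and nonzero, so it does not vanish identically on $(-S,S)^2$. Choose $\varphi\in C_c^\infty(-S,S)$ with $\|\varphi\|_2=1$ on which its quadratic form is nonzero. As $\rho\to\infty$, dominated convergence gives
$$
\langle H_z^\rho\varphi,\varphi\rangle\longrightarrow
\sum_j(-1)^j\binom nj\Big|\int f_j\,\overline{U_z^*\varphi}\Big|^2 .
$$
The limit is continuous in $z$, because the $f_j$ are bounded and $z\mapsto U_z^*\varphi$ is continuous into the Schwartz space. It is nonzero at $z=0$. Since $|\langle H_z^\rho\varphi,\varphi\rangle|$ is at most the Frobenius norm on the window, Fatou's lemma gives
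$$
\liminf_{\rho\to\infty}\|H^\rho\|_S>0. \tag{E.3}
$$

Take $\rho=\delta^{-2/(2M+1)}$, and multiply both states by $c\rho^{n-1-M}$, with $c>0$ fixed and small. They then belong to $\mathcal E$ by (E.2), and their data differ by at most $\delta$ by (E.1). For small $\delta$, (E.3) shows that their distance is at least
$$
c'\rho^{n-1-M}=c'\delta^{\theta_n}.\qquad∎
$$
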